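# Sharp conditions on the weights in a theorem of Ricceri on multiple global minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ricceri proved that a coercive integral functional with a non-quasi-convex potential acquires two global minima under a perturbation whose weight can be chosen in any dense convex subset of $L^\infty(\Omega)$. We study how far density can be relaxed for the Neumann energy with potential $\beta(x)W(u)$. If $W$ grows too slowly for the Keller–Osserman condition, the multiples of any single non-zero, non-negative weight suffice. For the Laplacian with linear perturbations, we construct coefficients $\beta$ which show that this threshold is sharp. In the same setting, let $W$ have a unique, non-degenerate global minimum, with $W''$ of order $|u|^{q-1}$ at infinity, $q>1$. Then the weights carried by a set $E$ suffice for every $\beta$ if and only if no non-zero function in $W^{2,q/(q-1)}(\Omega)$ vanishes a.e. on $E$.

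**Keywords:** global minimum; multiplicity; Neumann problem; Keller–Osserman condition; set of uniqueness.

**Mathematics Subject Classification (2020):** 49J35; 49J45; 35J20; 35J61; 35J92; 31C15.

## 1. Statements of the main results

This paper concerns the density assumption in Theorems 1.2 and 4.1 of Ricceri's paper [12].

Let $\Omega\subset\mathbf R^n$ be a smooth bounded domain, let $p>1$, and let $m$ denote the Lebesgue measure. We consider two continuous functions $W,\psi:\mathbf R\to\mathbf R$ subject to the following hypothesis:

$(H)$ $\psi$ is strictly increasing and $W(\xi)/(|\psi(\xi)|+1)\to+\infty$ as $|\xi|\to+\infty$. If $p\le n$, then also $|\psi(\xi)|\le C(1+|\xi|^r)$ for some $r>0$ with $r(n-p)<np$.

Let $\mathcal B$ be the set of all $\beta\in L^\infty(\Omega)$ with positive essential infimum. For $\alpha\in L^\infty(\Omega)$ and $\beta\in\mathcal B$, define $J_{\alpha,\beta}:W^{1,p}(\Omega)\to\,]-\infty,+\infty]$ by
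$$J_{\alpha,\beta}(u)=\frac1p\int_\Omega|\nabla u|^pdx+\int_\Omega\beta W(u)\,dx-\int_\Omega\alpha\psi(u)\,dx .$$

Suppose that $W$ is not quasi-convex. By Theorem 1.2 of [12], for every $\beta\in\mathcal B$, each dense convex set $Y\subseteq L^\infty(\Omega)$ contains some $\alpha$ for which $J_{\alpha,\beta}$ has two global minima. So does $Y=C_0^\infty(\Omega)$. Theorem 4.1 of [12] derives three solutions of a Neumann problem from this.

Dense convex sets of parameters appear earlier in the work of Tsar'kov [15]. The theorem of [12] is extended to non-local functionals in [13], and related abstract results for weakly-star dense sets are given in [14]. The minimax argument of [12] and [13] needs $Y$ to distinguish every non-constant Sobolev function from a constant. So it does not apply when all the weights vanish on one and the same ball.

The first result shows that a one-dimensional $Y$ is often enough. Put $\Theta(t)=1+\max_{|\xi|\le t}|W(\xi)|$.

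**THEOREM 1.1.** - *Assume $(H)$ and let $W$ be not quasi-convex. Let $a\in L^\infty(\Omega)\setminus\{0\}$ be non-negative. Suppose that either $a>0$ a.e. or*
$$\int_1^{+\infty}\Theta(t)^{-1/p}dt=+\infty .\tag{1.1}$$
*Then, for every $\beta\in\mathcal B$, there is $\lambda\in\mathbf R$ such that $J_{\lambda a,\beta}$ has at least two global minima.*

The other results show where such improvements stop. They concern the *semilinear case*, by which we mean $p=2$ and $\psi(\xi)=\xi$.

Let $\mathcal W$ be the class of all $W\in C^2(\mathbf R)$ such that:

- $W(0)=0<W(\xi)$ for $\xi\ne0$, and $W''(0)>0$;
- $W''\ge0$ outside a bounded set, and $W(\xi)/|\xi|\to+\infty$ as $|\xi|\to+\infty$.

For a measurable set $E\subseteq\Omega$, let $L^\infty_E$ be the space of all $\alpha\in L^\infty(\Omega)$ which vanish a.e. outside $E$.

**THEOREM 1.2.** - *In the semilinear case, let $W\in\mathcal W$ satisfy the Keller–Osserman condition*
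$$\int_{|\xi|\ge1}W(\xi)^{-1/2}d\xi<+\infty ,\tag{1.2}$$
*and let $E$ be disjoint from some ball contained in $\Omega$. Then there is $\beta\in\mathcal B$, taking at most three values, such that $J_{\alpha,\beta}$ has exactly one global minimum for every $\alpha\in L^\infty_E$.*

For power growth, every measurable set can be decided. Given $q>1$, let $\mathcal W_q$ be the class of all $W\in\mathcal W$ such that $W''(\xi)/|\xi|^{q-1}$ lies between two positive constants for large $|\xi|$. For instance, the tilted double well $\xi^2((\xi-2)^2+\frac14)$ lies in $\mathcal W_3$ and is not quasi-convex. We always write
$$s=\frac q{q-1}.$$
We call $E$ a *set of uniqueness* for $W^{2,s}(\Omega)$ if $0$ is the only function of that space which vanishes a.e. on $E$.

**THEOREM 1.3.** - *In the semilinear case, let $q>1$, let $W\in\mathcal W_q$ be not quasi-convex, and let $E\subseteq\Omega$ be measurable. The following assertions are equivalent:*

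*$(a)$ $E$ is a set of uniqueness for $W^{2,s}(\Omega)$;*

*$(b)$ for every $\beta\in\mathcal B$ and every $a\in L^\infty_E$ which is positive a.e. on $E$, there is $\lambda\in\mathbf R$ such that $J_{\lambda a,\beta}$ has at least two global minima;*

*$(c)$ for every $\beta\in\mathcal B$, there is $\alpha\in L^\infty_E$ such that $J_{\alpha,\beta}$ has at least two global minima.*

Thus either each single weight positive on $E$ is enough, or there is a $\beta$ for which the whole space $L^\infty_E$ is not. When $n\ge3$, for each $q_0\ge n/(n-2)$ we construct a smooth weight which is enough exactly for $q<q_0$ (Corollary 5.1). In Section 6, for subcritical $q$, we show that $W^{2,s}(\Omega)$ also governs the three solutions theorem of [12] in the semilinear case.

We always minimize over the whole Sobolev space. The constraint sets and the general integrands of [12] are not considered. The restriction $p=2$ in Theorems 1.2 and 1.3 cannot be removed (Remark 4.1).

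## 2. Tools for proving the main results

The proofs connect multiplicity with the theory of large solutions. If the minimum is unique along a whole line of weights, then it must blow up where the weight is positive and stay bounded on another set of positive measure (Proposition 2.2). It remains to decide when this can happen.

Several techniques are borrowed. Proposition 2.1 uses the truncation method of De Giorgi and Stampacchia, in the spirit of [4]. For $p=2$, an integral like that in (1.1) occurs in Julin's Harnack inequality [5]. Proposition 2.3 is the smooth truncation of Maz'ya (see [1], Section 3.3). The role of $W^{2,s}$ for the equation $\Delta u=|u|^{q-1}u$, and the test functions of Proposition 2.6, are due to Baras and Pierre [2]. The corresponding criterion for large solutions is in [8].

We write $B_r=B(0,r)$. The letters $c,C$ denote positive constants which may change from line to line.

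**PROPOSITION 2.A** ([12], Proposition 2.1 and Section 4). - *Under $(H)$, for fixed $\beta\in\mathcal B$, the functionals $J_{\alpha,\beta}$ are sequentially weakly lower semicontinuous, and they are coercive uniformly for $\alpha$ in bounded subsets of $L^\infty(\Omega)$.*

So global minima exist. If $\alpha_j\to\alpha$ in $L^\infty(\Omega)$, every sequence of minima of $J_{\alpha_j,\beta}$ has a subsequence converging weakly to a minimum of $J_{\alpha,\beta}$. Hence, on a set of weights where the minimum is unique, it depends continuously on the weight in the norm of $L^1(\Omega)$.

**THEOREM 2.A** ([7], [9]). - *Let $h:[0,+\infty[\,\to[0,+\infty[$ be locally Lipschitzian, non-decreasing and zero exactly at $0$. Assume $\int_1^{+\infty}(\int_0^th)^{-1/2}dt<+\infty$. Then, in every ball, the equation $\Delta v=h(v)$ has a non-negative $C^2$ solution tending to $+\infty$ at the boundary.*

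**PROPOSITION 2.B** (Kato's inequality, [6]). - *If $u$ and $\Delta u$ are locally integrable and $k>0$, then $\Delta(|u|-k)^+\ge1_{\{|u|>k\}}\,\mathrm{sign}(u)\Delta u$ in the sense of distributions.*

Let $W$ satisfy $(H)$ and be not quasi-convex. We may translate the variable, add a constant to $W$ and, if necessary, replace $u,\alpha,W(\xi),\psi(\xi)$ with $-u,-\alpha,W(-\xi),-\psi(-\xi)$. These changes preserve $(H)$ and (1.1). We can thus arrange that $W\ge W(0)=0$ and that $W(\xi_1)>W(\xi')$ for some $0<\xi_1<\xi'$. Let $\xi_2$ be the least minimum point of $W$ in $[\xi_1,\xi']$. Then
$$W\ge W(0)=0,\qquad 0<\xi_1<\xi_2,\qquad W>W(\xi_2)\ \text{ in }[\xi_1,\xi_2[ .\tag{2.1}$$
In the next two propositions we assume $(H)$ and (2.1), and we fix $\beta\in\mathcal B$.

If $u$ is a global minimum of $J_{\alpha,\beta}$ and $w$ is Lipschitzian, comparison with $\max\{u,w\}$ gives
$$\int_{\{u<w\}}\Big(\frac{|\nabla u|^p}p+\beta W(u)+\alpha(\psi(w)-\psi(u))\Big)\le\int_{\{u<w\}}\Big(\frac{|\nabla w|^p}p+\beta W(w)\Big).\tag{2.2}$$

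**PROPOSITION 2.1.** - *There are $C>0$ and $\sigma\in\,]0,1[$, depending only on $\Omega,p,\beta$, with the following properties. Let $\alpha\ge0$, let $u\ge0$ be a global minimum of $J_{\alpha,\beta}$, and let $k>0$.*

*$(i)$ If $w\le k$ is $L$-Lipschitzian, $\Theta(k)\le L^p$ and $m(\{u<w\})\le m(\Omega)/2$, then*
$$u\ge w-CL\,m(\{u<w\})^{1/n}\quad\text{a.e. in }\Omega .$$

*$(ii)$ If $B(y,4\rho)\subseteq\Omega$, $\rho\le\sigma k\Theta(k)^{-1/p}$ and $u>k$ on at least half of $B(y,\rho)$, then $u>\sigma k$ a.e. in $B(y,2\rho)$.*

PROOF. If $w\le k$ is $L$-Lipschitzian and $\Theta(k)\le L^p$, then (2.2) yields
$$\int_{\{u<w\}}|\nabla u|^p\le CL^pm(\{u<w\}).\tag{2.3}$$

$(i)$ For $t\ge0$, put $\mu(t)=m(\{u<w-t\})$ and $g(t)=\int_\Omega(w-t-u)^+$, so that $g'=-\mu$ a.e. The function $(w-t-u)^+$ vanishes on half of $\Omega$. The Sobolev–Poincaré inequality in $W^{1,1}(\Omega)$, Hölder's inequality and (2.3) for $w-t$ give
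$$g(t)\le C\mu(t)^{1/n}\int_{\{u<w-t\}}(L+|\nabla u|)\le CL\mu(t)^{1+1/n}.$$
Hence $(n+1)(g^{1/(n+1)})'\le-(CL)^{-n/(n+1)}$ as long as $g>0$. Since $g(0)\le CL\mu(0)^{1+1/n}$, the function $g$ vanishes at $t=(n+1)CL\mu(0)^{1/n}$.

$(ii)$ Put $\sigma=2^{-N-1}$, where the integer $N$ will be chosen below. For $0\le i\le N$, put
$$h_i=2^{-i}k,\qquad \nu_i=\rho^{-n}m(B(y,3\rho)\cap\{u<h_i\}).$$
We have $\Theta(k)\le(h_i/\rho)^p$. So (2.3), with $w=h_i\min\{1,(4-|x-y|/\rho)^+\}$, gives
$$\int_{B(y,3\rho)\cap\{u<h_i\}}|\nabla u|^p\le Ch_i^p\rho^{n-p}.$$
For $i<N$, the function $\min\{(h_i-u)^+,h_{i+1}\}$ vanishes on a fixed fraction of $B(y,3\rho)$. The Poincaré inequality in $L^1$ and Hölder's inequality therefore give
$$\nu_N\le\nu_{i+1}\le C(\nu_i-\nu_{i+1})^{(p-1)/p}.$$
Raising to the power $p/(p-1)$ and summing over $i$, we get $\nu_N\le CN^{-(p-1)/p}$.

For large $N$, we can then apply $(i)$ to $w=h_N\min\{1,(3-|x-y|/\rho)^+\}$. We obtain $u\ge h_N(1-C\nu_N^{1/n})$ a.e. in $B(y,2\rho)$. If $N$ is large enough, this exceeds $h_N/2=\sigma k$. △

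**PROPOSITION 2.2.** - *Let $a\in L^\infty(\Omega)$ be non-negative. Assume that $J_{\lambda a,\beta}$ has a unique global minimum $u_\lambda$ for each $\lambda\ge0$. Then $u_\lambda$ is non-negative and non-decreasing in $\lambda$. Its limit $U=\sup_{j\in\mathbf N}u_j$ satisfies*
$$U=+\infty\ \text{ a.e. on }\{a>0\},\qquad m(\{U<\xi_2\})>0 .$$

PROOF. Clearly $u_0=0$. If $\lambda<\lambda'$, then
$$J_{\lambda a,\beta}(\min\{u_\lambda,u_{\lambda'}\})+J_{\lambda'a,\beta}(\max\{u_\lambda,u_{\lambda'}\})\le J_{\lambda a,\beta}(u_\lambda)+J_{\lambda'a,\beta}(u_{\lambda'}).$$
So $u_\lambda\le u_{\lambda'}$ by uniqueness.

Taking a constant $w=k$ in (2.2), we get $\lambda\int_\Omega a(\psi(k)-\psi(u_\lambda))^+\le W(k)\int_\Omega\beta$. By Fatou's lemma, $U\ge k$ a.e. on $\{a>0\}$, and $k$ is arbitrary.

Now consider the continuous function $\ell(\lambda)=\int_\Omega(\xi_2-u_\lambda)^+$. For $w=(\xi_1+\xi_2)/2$ we have $m(\{u_\lambda<w\})\le2\ell(\lambda)/(\xi_2-\xi_1)$. By Proposition 2.1$(i)$, with $L=\Theta(\xi_2)^{1/p}$, there is $d>0$ such that $\ell(\lambda)\le d$ implies $u_\lambda\ge\xi_1$ a.e.

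In that case, (2.2) with $w=\xi_2$ gives $\int_{\{u_\lambda<\xi_2\}}\beta(W(u_\lambda)-W(\xi_2))\le0$. By (2.1), this forces $\ell(\lambda)=0$. So $\ell$ takes no value in $]0,d]$. Since $\ell(0)>0$, continuity gives $\ell>d$ everywhere. Hence $\int_\Omega(\xi_2-U)^+\ge d$. △

The next two facts are known. We include the short proofs. Write $\|\cdot\|_{2,s}$ for the norm of $W^{2,s}(\mathbf R^n)$, and let $G=(1-\Delta)^{-1}$. Recall that $G$ is convolution with a positive even kernel, and that it is an isomorphism from $L^s(\mathbf R^n)$ onto $W^{2,s}(\mathbf R^n)$.

**PROPOSITION 2.3.** - *For each $v\in W^{2,s}(\mathbf R^n)$, there is $\theta:\mathbf R^n\to[0,1]$ which vanishes a.e. on $\{v\ge1\}$ and satisfies*
$$\|1-\theta\|_{2,s}+\|\nabla\theta\|_{L^{2s}}^2\le C\|v\|_{2,s}.$$
*In particular, let $B$ be a ball. If $\|v\|_{2,s}$ is smaller than a constant depending only on $B$ and $s$, then some non-zero function of $W^{2,s}(\mathbf R^n)$, compactly supported in $B$, vanishes a.e. on $\{v\ge1\}$.*

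PROOF. Replacing $v$ with its majorant $G|v-\Delta v|$, we may assume $v\ge0$. Put $\theta=T(v)$, where $T:\mathbf R\to[0,1]$ is smooth, $T(0)=1$ and $T=0$ in $[1,+\infty[$.

By approximation and weak lower semicontinuity, it suffices to prove the estimate for non-negative $v\in C_0^\infty(\mathbf R^n)$. Integration by parts gives
$$\int\frac{|\partial_iv|^{2s}}{(1+v)^s}=\frac{2s-1}{s-1}\int\frac{|\partial_iv|^{2s-2}\,\partial_i^2v}{(1+v)^{s-1}} .$$
By Hölder's inequality, the left-hand side is at most $C\|v\|_{2,s}^s$. The estimate now follows from the chain rule.

If $\|v\|_{2,s}$ is small, then $\theta$ does not vanish a.e. in $B$, and we multiply it by a cut-off function. △

**PROPOSITION 2.4.** - *Let $\Delta v_j=g_j+\mathrm{div}\,\mathbf h_j$ in an open set, where $\{v_j\},\{g_j\},\{\mathbf h_j\}$ are bounded in $L^1_{\rm loc}$. Then $\{v_j\}$ is relatively compact in $L^1_{\rm loc}$.*

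PROOF. For a cut-off function $\chi$, the distribution $\Delta(\chi v_j)$ has the same form, with data bounded in $L^1$ and supported in a fixed compact set. So $\chi v_j$ is a sum of convolutions of these data with the fundamental solution and its first derivatives. These kernels are locally integrable, and the Kolmogorov–Riesz criterion applies. △

For the rest of this section we are in the semilinear case, with $W\in\mathcal W$ and $f=W'$. By a *solution* of
$$-\Delta u=\alpha(x)-\beta(x)f(u)\ \text{ in }\Omega,\qquad \frac{\partial u}{\partial\nu}=0\ \text{ on }\partial\Omega\tag{$P_{\alpha,\beta}$}$$
we mean a bounded weak solution in $H^1(\Omega)$. Since $f(\pm\infty)=\pm\infty$, truncation shows that every global minimum $u$ of $J_{\alpha,\beta}$ is bounded. So it is a solution.

Put $R(\xi,t)=W(\xi+t)-W(\xi)-f(\xi)t$. For every solution $u$ and every bounded $v\in H^1(\Omega)$, we have
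$$J_{\alpha,\beta}(u+v)-J_{\alpha,\beta}(u)=\int_\Omega\Big(\frac12|\nabla v|^2+\beta R(u,v)\Big).\tag{2.4}$$
The right-hand side does not contain $\alpha$. This lets us pass minimality to the limit when the weights are unbounded.

Fix $\Lambda,\kappa,\delta>0$ such that
$$W''\ge-\Lambda\ \text{ in }\mathbf R,\qquad W''\ge\kappa\ \text{ in }[-2\delta,2\delta],\qquad W(\pm\xi)>W(\pm\delta)\ \text{ for }\xi>\delta .\tag{2.5}$$
Given $0<\epsilon\le1\le M$, let $b$ be the function equal to $M$ in $B_1$ and to $\epsilon$ in $B_3\setminus B_1$.

Let $u$ and $\Delta u$ be locally bounded in $B_3$, so that $u\in C^1(B_3)$. We call $u$ *admissible* if at least one of the following two conditions holds:
$$\int_{B_3}\Big(\frac12|\nabla v|^2+bR(u,v)\Big)\ge0\quad\text{for all bounded, compactly supported }v\in H^1(B_3);\tag{2.6}$$
$$\xi f(\xi)>0\quad\text{for all }\xi\ne0 .\tag{2.7}$$
The second condition does not involve $u$. It is needed only in Section 6.

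**PROPOSITION 2.5.** - *Assume (1.2) and fix $\epsilon$. If $M$ is large enough, every admissible $u$ with $\Delta u=bf(u)$ in $B_3$ satisfies $|u|\le\delta$ in $B_1$.*

PROOF. By symmetry, it suffices to prove $u\le\delta$.

Choose $T>0$ so that $f$ is positive and non-decreasing in $[T,+\infty[$. Apply Theorem 2.A in $B_{5/2}$ with $h(t)=\epsilon\min\{t,1\}f(T+t)$, and call the solution $v$. Where $u>T+v$, we have $\Delta u\ge h(u-T)\ge\Delta v$. The maximum principle gives $u\le T+v$. Thus $u\le N$ in $\overline B_2$, with $N$ independent of $u$ and $M$.

Put $L=\max_{\xi\ge0}(-f(\xi))\geq 0$. For $1\le|x|\le2$, put $w=\delta+K(1-|x|^{-n})$, so that $\Delta w=-2nK|x|^{-n-2}$. Fix $K>0$ so large that $\Delta w\le-L$ there and $w>N$ on $\partial B_2$. Extend $w$ to a $C^2$ function in $\overline B_2$ with $\delta/2\le w\le\delta$ in $B_1$.

By (2.5) and the superlinear growth of $W$, there is $\gamma>0$ such that
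$$W(\xi)-W(t)\ge\gamma(\xi-t)\quad\text{for }t\in[\delta/2,\delta],\ \xi\ge t .$$
Under (2.7), we also take $\gamma\le\inf_{\xi\ge\delta/2}f(\xi)$. Let $M\gamma\ge\sup_{B_1}\Delta w$.

The function $z=(u-w)^+$ has compact support in $B_2$. Testing the equation with it, we get
$$\int|\nabla z|^2+\int(bf(u)-\Delta w)z=0 .\tag{2.8}$$
Under (2.7), the second integrand is non-negative, and so $z=0$. Under (2.6), take $v=-z$ there and subtract (2.8). This gives
$$\frac12\int|\nabla z|^2\le\int_{\{z>0\}}\big(z\Delta w-b\,(W(u)-W(w))\big).$$
The last integrand is at most $z(\Delta w-M\gamma)\le0$ in $B_1$, and at most $z(\Delta w+L)\le0$ outside $B_1$. So again $z=0$. △

**PROPOSITION 2.6.** - *Let $W\in\mathcal W_q$ and fix $b$. Let $\theta_j:\mathbf R^n\to[0,1]$ satisfy $\|1-\theta_j\|_{2,s}+\|\nabla\theta_j\|_{L^{2s}}\to0$. Let $u_j$ be admissible functions such that*
$$\theta_j\,(\Delta u_j-bf(u_j))=0\quad\text{a.e. in }B_3 .$$
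*Then a subsequence of $\{u_j\}$ converges a.e. to an admissible $u$ with $\Delta u=bf(u)$ in $B_3$.*

PROOF. Fix $k_0>0$ so that $f(\xi)\,\mathrm{sign}(\xi)\ge c|\xi|^q$ for $|\xi|\ge k_0$. Let $\chi\in C_0^\infty(B_3)$, with $0\le\chi\le1$, and put
$$\phi_j=\chi\theta_j,\qquad H_j=|\Delta\phi_j|+|\nabla\phi_j|^2 .$$
The sequence $\{H_j\}$ converges in $L^s$, and $|\Delta(\phi_j^{2s})|\le C\phi_j^{2s-2}H_j$. For $k\ge k_0$, test Kato's inequality with $\phi_j^{2s}$. We get
$$\int_{\{|u_j|>k\}}|u_j|^q\phi_j^{2s}\le C\int_{\{|u_j|>k\}}|u_j|\phi_j^{2s-2}H_j .$$
Since $(2s-2)q=2s$, Hölder's inequality yields
$$\int_{\{|u_j|>k\}}|u_j|^q\phi_j^{2s}\le C\int_{\{|u_j|>k\}}H_j^s ,\tag{2.9}$$
with $C$ independent of $j$ and $k$. In particular, $\theta_j^{2s-2}u_j$ is bounded in $L^q_{\rm loc}(B_3)$.

Put $\omega_j=\theta_j^{2s}$. By Hölder's inequality, $u_j\nabla\omega_j$ and $u_j\Delta\omega_j$ tend to $0$ in $L^1_{\rm loc}$. Moreover, $\omega_jf(u_j)$ is bounded in $L^1_{\rm loc}$, and
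$$\Delta(\omega_ju_j)=b\,\omega_jf(u_j)+2\,\mathrm{div}(u_j\nabla\omega_j)-u_j\Delta\omega_j .\tag{2.10}$$
By Proposition 2.4, along a subsequence, $\omega_ju_j$ converges to some $u$ in $L^1_{\rm loc}$ and a.e. We may also assume $\theta_j\to1$ a.e. Hence $u_j\to u$ a.e.

Since $u$ is finite a.e. and $\{H_j^s\}$ converges in $L^1$, the right-hand side of (2.9) tends to $0$ as $k\to+\infty$, uniformly in $j$. By Vitali's theorem, $\omega_jf(u_j)\to f(u)$ in $L^1_{\rm loc}$. So (2.10) gives $\Delta u=bf(u)$. By Kato's inequality, $(|u|-k_0)^+$ is subharmonic. Therefore $u$ and $\Delta u$ are locally bounded.

If (2.7) holds, the proof is finished. Otherwise, let $v$ be as in (2.6), and apply (2.6) for $u_j$ to $\theta_j^sv$. We have $\theta_j^sv\to v$ in $H^1$ and $R(u_j,\theta_j^sv)\to R(u,v)$ a.e. Furthermore,
$$|R(u_j,\theta_j^sv)|\le C(1+|u_j|^{q-1})\theta_j^{2s},$$
and the right-hand side is bounded in $L^s_{\rm loc}$. By Vitali's theorem, $u$ satisfies (2.6). △

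## 3. Proof of Theorem 1.1

We may assume (2.1). Suppose that the conclusion fails, and let $U$ be given by Proposition 2.2. The set $Z=\{U=+\infty\}$ contains almost all of $\{a>0\}$, and its complement has positive measure. This is already a contradiction if $a>0$ a.e. So assume (1.1).

Let $y$ be a density point of $Z$, and let $B(y,4R)\subseteq\Omega$. We claim that $U=+\infty$ a.e. in $B(y,R)$.

Choose $r_0\in\,]0,R]$ so that $Z$ fills more than half of $B(y,r)$ for all $r\le r_0$. With $\sigma$ as in Proposition 2.1, put
$$k_j=\sigma^{-j},\qquad \rho_j=\min\{r_0,\sigma k_j\Theta(k_j)^{-1/p}\}.$$
Since $\int_{k_j}^{k_{j+1}}\Theta^{-1/p}\le k_{j+1}\Theta(k_j)^{-1/p}$, condition (1.1) gives $\sum_j\rho_j=+\infty$.

Suppose that $B(x,\rho_j)\subseteq B(y,R)$ and that $U>k_j$ on more than half of $B(x,\rho_j)$. Then the same holds for some $u_\lambda$. So, by Proposition 2.1$(ii)$, $U>k_{j-1}$ a.e. in $B(x,2\rho_j)$.

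Let $R_j$ be the largest $r\in[0,R]$ such that $U>k_j$ a.e. in $B(y,r)$. If $R_j\le\rho_j$, apply the preceding observation to $B(y,\rho_j)$. If $R_j>\rho_j$, apply it to the balls of radius $\rho_j$ contained in $B(y,R_j)$, whose doubles cover $B(y,R_j+\rho_j)$. In both cases,
$$R_{j-1}\ge\min\{R,R_j+\rho_j\}.$$
Thus $R_j\ge\min\{R,\rho_{j+1}+\dots+\rho_i\}$ for all $i>j$. Hence $R_j=R$ for all $j$, which proves the claim.

Now consider the open set of all points of $\Omega$ near which $U=+\infty$ a.e. By the claim, it is non-empty and relatively closed. Since $\Omega$ is connected, $U=+\infty$ a.e. in $\Omega$, a contradiction. △

## 4. Proof and corollary of Theorem 1.2

We first construct the coefficient. This part does not involve $E$.

By the Poincaré inequality, there is $\epsilon\in\,]0,1]$ such that
$$4\epsilon\Lambda\int_{B_3}z^2\le\int_{B_3}|\nabla z|^2+\kappa\int_{B_1}z^2\qquad(z\in H^1(B_3)).$$
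Fix $M$, and hence $b$, as in Proposition 2.5. By the Hölder and Sobolev inequalities, there is $\eta>0$ such that
$$4M(\kappa+\Lambda)\int_Sz^2\le\int_{B_1}(|\nabla z|^2+\kappa z^2)\qquad(z\in H^1(B_1),\ S\subseteq B_1,\ m(S)\le2\eta).$$
Let $B(x_0,4r)\subseteq\Omega$, and put $\Omega_r=(\Omega-x_0)/r$. Choose $\tau>0$, depending on $x_0$ and $r$, so that
$$4\tau\Lambda\int_{\Omega_r}z^2\le Q(z):=\int_{\Omega_r}|\nabla z|^2+\kappa\int_{B_1}z^2\qquad(z\in H^1(\Omega_r)).$$
Extend $b$ by the value $\tau$ to $\Omega_r\setminus B_3$, and define
$$\beta_r(x)=r^{-2}\,b\Big(\frac{x-x_0}r\Big).$$

For a function $u$ on $\Omega$, write $\tilde u(y)=u(x_0+ry)$. If $u$ solves $(P_{\alpha,\beta_r})$, then $-\Delta\tilde u+bf(\tilde u)=r^2\tilde\alpha$ in $\Omega_r$, with the Neumann condition. If $u$ is a global minimum, then $\tilde u$ is admissible by (2.4). Call a solution $u$ *small* if
$$m(B_1\cap\{|\tilde u|>2\delta\})\le\eta .$$
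We claim that
$$\text{for each }\alpha\in L^\infty(\Omega),\text{ problem }(P_{\alpha,\beta_r})\text{ has at most one small solution.}\tag{4.1}$$

Indeed, let $u_1,u_2$ be small solutions. Put $z=\tilde u_1-\tilde u_2$ and $S=B_1\cap\{\max_i|\tilde u_i|>2\delta\}$. Subtract the equations, test with $z$ and use (2.5). We obtain
$$0=\int_{\Omega_r}|\nabla z|^2+\int_{\Omega_r}b\,(f(\tilde u_1)-f(\tilde u_2))z$$
$$\ge Q(z)-M(\kappa+\Lambda)\int_Sz^2-\epsilon\Lambda\int_{B_3}z^2-\tau\Lambda\int_{\Omega_r}z^2\ge\frac14Q(z).$$
So $z=0$.

To prove Theorem 1.2, take $B(x_0,4r)$ disjoint from $E$, and let $\beta=\beta_r$. If $\alpha\in L^\infty_E$ and $u$ is a global minimum of $J_{\alpha,\beta}$, then $\Delta\tilde u=bf(\tilde u)$ in $B_3$. By Proposition 2.5, $u$ is small. The conclusion follows from (4.1). △

**COROLLARY 4.1.** - *In the semilinear case, let $W\in\mathcal W$ be not quasi-convex, with $\sup_{|\xi|\ge1}W(-\xi)/W(\xi)<+\infty$. Let $E$ have positive measure and be disjoint from some ball contained in $\Omega$. Then each of the assertions $(b)$ and $(c)$ of Theorem 1.3 is equivalent to*
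$$\int_1^{+\infty}W(\xi)^{-1/2}d\xi=+\infty .$$

PROOF. We have $\Theta(t)\le CW(t)$ for large $t$. So, if the integral diverges, Theorem 1.1 gives $(b)$, which implies $(c)$. If it converges, then (1.2) holds, and $(c)$ fails by Theorem 1.2. △

For example, if such a $W$ equals $\xi^2(\log|\xi|)^\gamma$ for large $|\xi|$, then $(b)$ and $(c)$ hold exactly when $\gamma\le2$.

REMARK 4.1. - Theorem 1.2 and the implication $(c)\Rightarrow(a)$ are false for every $p\ne2$. To see this, let $\psi(\xi)=\xi$, let $W\in\mathcal W$ be non-convex, let $\beta\in\mathcal B$, and put $I=J_{0,\beta}$. Fix a ball $B\subset\Omega$ and $\varphi\in C_0^\infty(B)\setminus\{0\}$.

Let $u_0$ be a sawtooth function of $x_1$, with slopes $\pm K$ and with values in a fixed compact interval where $W''<0$. Choose $K$ so that $K^{p-2}$ is small. Then $t\mapsto I(u_0+t\varphi)$ has negative second derivative at $0$. Redefine $u_0$ outside $B$ so that it minimizes $I$ among the functions which agree with it in $B$. For $\Phi(u,\alpha)=I(u)-\int_\Omega\alpha(u-u_0)$, with $\alpha\in C_0^\infty(B)$, and for small $t>0$, we get
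$$\sup_\alpha\inf_u\Phi\le\tfrac12\big(I(u_0+t\varphi)+I(u_0-t\varphi)\big)<I(u_0)=\inf_u\sup_\alpha\Phi .$$
On $\{I<+\infty\}$, the function $\Phi$ has weakly compact sublevel sets in $u$, and it is concave in $\alpha$. For such a function, Theorem 1.2 of [11] says that the strict inequality yields some $\alpha$ with two global minima.

We do not know whether, for $p\ne2$, condition (1.1) is sharp for a single weight.

## 5. Proof and corollary of Theorem 1.3

The implication $(b)\Rightarrow(c)$ follows by taking $a=1_E$.

Let us prove $(c)\Rightarrow(a)$. Suppose that $\zeta\in W^{2,s}(\Omega)\setminus\{0\}$ vanishes a.e. on $E$. Choose an $L^s$-Lebesgue point $x_0$ of $\zeta,\nabla\zeta,D^2\zeta$ with $\zeta(x_0)\ne0$. Let $\chi\in C_0^\infty(B_4)$ equal $1$ in $B_3$, and put
$$v_r(y)=\chi(y)\Big(1-\frac{\zeta(x_0+ry)}{\zeta(x_0)}\Big).$$
Then $\|v_r\|_{2,s}\to0$ as $r\to0$, and $v_r=1$ a.e. on $B_3\cap(E-x_0)/r$. Let $\theta_r$ correspond to $v_r$ by Proposition 2.3. For every $\alpha\in L^\infty_E$, we have $\theta_r\tilde\alpha=0$ a.e. in $B_3$.

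Since $W$ satisfies (1.2), the coefficients $\beta_r$ of Section 4 are defined. We claim that, for all small $r$,
$$\text{if }\alpha\in L^\infty_E,\ u\text{ solves }(P_{\alpha,\beta_r})\text{ and }\tilde u\text{ is admissible, then }u\text{ is small.}\tag{5.1}$$
Otherwise, there are $r_j\to0$ and admissible functions $\tilde u_j$ such that
$$\theta_{r_j}(\Delta\tilde u_j-bf(\tilde u_j))=0\ \text{ a.e. in }B_3,\qquad m(B_1\cap\{|\tilde u_j|>2\delta\})>\eta .$$
Neither $\eta$ nor the restriction of $b$ to $B_3$ depends on $j$. By Propositions 2.6 and 2.5, a subsequence converges a.e. to a function whose modulus is at most $\delta$ in $B_1$. This is a contradiction.

By (5.1) and (4.1), for small $r$ the functional $J_{\alpha,\beta_r}$ has exactly one global minimum for every $\alpha\in L^\infty_E$. So $(c)$ fails.

Let us prove $(a)\Rightarrow(b)$. After a possible reflection, which preserves $\mathcal W_q$, we may assume (2.1). Suppose that $(b)$ fails for some $a$ and $\beta$, and let $u_\lambda,U$ be as in Proposition 2.2. Let $x_0$ be a density point of $\{U<\xi_2\}$. Choose $A\ge1$ so that $\beta f(\xi)\le A^{q-1}(1+\xi)^q$ for $\xi\ge0$. For small $r$ and $y\in B_2$, put
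$$a_r(y)=a(x_0+ry),\qquad v_{\lambda,r}(y)=Ar^{2/(q-1)}\big(1+u_\lambda(x_0+ry)\big).$$
Then $v_{\lambda,r}>0$ and
$$-\Delta v_{\lambda,r}+v_{\lambda,r}^q\ge\lambda r^{2s}a_r\quad\text{in }B_2 .\tag{5.2}$$
Moreover, for small $r$ and all $\lambda\ge0$,
$$v_{\lambda,r}\le A(1+\xi_2)r^{2/(q-1)}\quad\text{on more than half of }B_1 .\tag{5.3}$$

Let $\mathcal M_r$ be the convex set of all functions $\mu$ such that $\int\mu=1$ and $0\le\mu\le k\,a_r1_{B_1}$ for some $k>0$. We claim that, for some $C_0$ independent of $r$, there is $\mu\in\mathcal M_r$ with $\|G\mu\|_{L^q(\mathbf R^n)}<C_0$.

If there is no such $\mu$, the Hahn–Banach theorem gives $h\in L^s(\mathbf R^n)$ such that $\|h\|_{L^s}\le1/C_0$ and
$$\int\mu\,Gh=\int h\,G\mu\ge1\qquad(\mu\in\mathcal M_r).$$
If $\mathcal M_r$ is empty, we take $h=0$. Testing with normalized restrictions of $a_r$, we see that $Gh\ge1$ a.e. on $B_1\cap\{a_r>0\}$. Also, $\|Gh\|_{2,s}\le C/C_0$. If $C_0$ is large, Proposition 2.3 provides a non-zero function of $W^{2,s}$, compactly supported in $B_1$, which vanishes a.e. on $\{a_r>0\}$. After scaling back, this contradicts $(a)$. The claim is proved.

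Take such a $\mu$, and let $G_0$ be the Green operator of $-\Delta$ in $B_2$ with the Dirichlet condition. Its kernel is at most a constant times that of $G$, and it has a positive lower bound on $B_1\times B_1$. Also, $G_0$ is bounded in $L^1(B_2)$. So there are $c_1,C_1>0$, independent of $r$, such that
$$G_0\mu\ge c_1\ \text{ in }B_1,\qquad G_0\big((G_0\mu)^q\big)\le C_1\ \text{ on at least half of }B_1 .$$
The second bound follows from Chebyshev's inequality. Define $t>0$ by $t^{q-1}C_1=c_1/2$, and put
$$z=tG_0\mu-t^qG_0\big((G_0\mu)^q\big).$$
Then $z\in H_0^1(B_2)$, and $z\ge c_1t/2$ on at least half of $B_1$. Since $z^+\le tG_0\mu$, we also have $-\Delta z+(z^+)^q\le t\mu$.

Choose $\lambda$ so large that $t\mu\le\lambda r^{2s}a_r$. Subtracting (5.2) and testing with $(z-v_{\lambda,r})^+$, we get $z\le v_{\lambda,r}$. By (5.3), it follows that $c_1t/2\le A(1+\xi_2)r^{2/(q-1)}$. This is false for small $r$. △

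In the semilinear case, call a non-negative $a\in L^\infty(\Omega)$ *effective for $W$* if, for every $\beta\in\mathcal B$, some $J_{\lambda a,\beta}$ has at least two global minima.

**COROLLARY 5.1.** - *Let $W$ range over the functions of $\mathcal W_q$ which are not quasi-convex.*

*$(i)$ If $(n-2)q<n$, then $a$ is effective for $W$ if and only if there is no ball in $\Omega$ on which $a$ vanishes a.e.*

*$(ii)$ Let $n\ge3$ and $q_0\ge n/(n-2)$. There is a non-negative $a\in C^\infty(\overline\Omega)$, whose zero set is a compact nowhere dense subset of $\Omega$, which is effective for $W$ if and only if $q<q_0$.*

PROOF. By Theorem 1.3, $a$ is effective if and only if $\{a>0\}$ is a set of uniqueness for $W^{2,s}(\Omega)$. The inequality $(n-2)q<n$ means $2s>n$. In that case the functions of $W^{2,s}(\Omega)$ are continuous, and $(i)$ follows.

For $(ii)$, we use a "Swiss cheese" set, as is usual in potential theory. Put $s_0=q_0/(q_0-1)\le n/2$, and fix a ball $B$ with $\overline B\subset\Omega$. We shall choose radii $\rho_k$ and put
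$$K=\overline B\setminus\bigcup_{k\ge k_0}\ \bigcup_{z\in2^{-k}\mathbf Z^n}B(z,\rho_k).$$
In the sums below, $z$ runs over the $O(2^{kn})$ points of $2^{-k}\mathbf Z^n$ at distance at most $1$ from $B$.

If $s_0<n/2$, define $\rho_k$ by $\rho_k^{n-2s_0}=2^{-kn}k^{-2s_0}$. Put $v_k=\sum_z\chi((\cdot-z)/\rho_k)$, where $\chi\in C_0^\infty(B_2)$ is non-negative and equals $1$ in $B_1$. For large $k$, the summands have disjoint supports.

If $s_0=n/2$, take a non-negative $\chi\in W^{2,n/2}(\mathbf R^n)$ equal to $\log\log(1/|x|)$ near $0$. Put $v_k=2^{-kn}k^{-2}\sum_z\chi(\cdot-z)$, and choose $\rho_k<2^{-k-2}$ so that $\chi\ge2^{kn}k^2$ in $B_{\rho_k}$.

In both cases, for large $k$, we have $\|v_k\|_{2,s_0}\le Ck^{-2}$. Also, $v=\sum_{k\ge k_0}v_k\ge1$ a.e. in $B\setminus K$. If $k_0$ is large, Proposition 2.3 gives a non-zero function of $W^{2,s_0}(\Omega)$ which vanishes a.e. on $E=\Omega\setminus K$. So $E$ is not a set of uniqueness for any $s\le s_0$.

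Since $E$ is open and dense, it is a set of uniqueness for $s>n/2$. As the spaces decrease with $s$, it remains to consider $s_0<s<n/2$. Let $\zeta\in W^{2,s}(\Omega)$ vanish a.e. on $E$, and extend it by zero.

Let $D$ be the cube of side $2^{-k}$ centred at $z\in2^{-k}\mathbf Z^n$. Let $P$ be the affine function with the same mean value and the same mean gradient on $D$ as $\zeta$. The Sobolev–Poincaré inequality gives
$$\|\zeta-P\|_{L^{ns/(n-2s)}(D)}\le C\|D^2\zeta\|_{L^s(D)},$$
with $C$ independent of $k$. The mean $\zeta_D$ of $\zeta$ on $D$ equals $P(z)$, which is the mean of $P-\zeta$ on $B(z,\rho_k)$. Hence $|\zeta_D|^s\le C\rho_k^{2s-n}\int_D|D^2\zeta|^s$. Summing over the cubes, we get
$$\sum_Dm(D)|\zeta_D|^s\le C2^{-kn}\rho_k^{2s-n}\|\zeta\|_{2,s}^s=Ck^{2s_0}\rho_k^{2(s-s_0)}\|\zeta\|_{2,s}^s\to0 .$$
The step functions $\sum_D\zeta_D1_D$ converge to $\zeta$ in $L^s$. So $\zeta=0$.

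Finally, let $a$ be any smooth non-negative function whose zero set is $K$. △

## 6. An application to the Neumann problem

We end with the three solutions theorem of [12], in the semilinear case. There, the argument of [12] uses density only to ensure that $\sup_{\alpha\in Y}\int_\Omega\alpha\zeta=+\infty$ for all non-zero $\zeta\in H^1(\Omega)$. For subcritical $q$ we have $W^{2,s}(\Omega)\subset H^1(\Omega)$, and the smaller space turns out to be enough.

In this range all weak solutions of $(P_{\alpha,\beta})$ are bounded, as one sees by testing with $(|u|-k)^+\mathrm{sign}(u)$ for large $k$.

**THEOREM 6.1.** - *Let $q>1$, with $(n-2)q<n+2$. Let $W\in\mathcal W_q$ be non-convex, and put $f=W'$. For a convex set $Y\subseteq L^\infty(\Omega)$, consider the condition*
$$\sup_{\alpha\in Y}\int_\Omega\alpha\zeta\,dx=+\infty\quad\text{for all }\zeta\in W^{2,s}(\Omega)\setminus\{0\}.\tag{6.1}$$

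*$(i)$ If (6.1) holds, then for every $\beta\in\mathcal B$ there is $\alpha\in Y$ such that $(P_{\alpha,\beta})$ has at least three weak solutions, two of which are global minima of $J_{\alpha,\beta}$.*

*$(ii)$ Let $Y=L^\infty_E$, and assume $\xi f(\xi)>0$ for $\xi\ne0$. If (6.1) fails, then there is $\beta\in\mathcal B$ such that $(P_{\alpha,\beta})$ has exactly one weak solution for every $\alpha\in Y$.*

PROOF. $(ii)$ Here $E$ is not a set of uniqueness, and (2.7) makes every rescaled solution admissible. The proofs of (4.1) and (5.1) did not use the failure of quasi-convexity. So they give the conclusion with $\beta=\beta_r$ and $r$ small.

$(i)$ Let $G_1=(1-\Delta)^{-1}$ in $\Omega$, with the Neumann condition. This operator is symmetric and maps $L^s(\Omega)$ injectively into $W^{2,s}(\Omega)$. By (6.1) and the Hahn–Banach theorem, $G_1(Y)$ is dense in $L^q(\Omega)$.

We first prove the following stability property.

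$(*)$ *Let $t_j\to t$ in $\mathbf R$, let $\alpha_j\in L^\infty(\Omega)$, and assume that $w_j:=G_1(\alpha_j-t_j\beta)\to0$ in $L^q(\Omega)$. If $u_j$ is a global minimum of $J_{\alpha_j,\beta}$, then a subsequence converges in $L^q(\Omega)$ to a constant which minimizes $W(\xi)-t\xi$.*

The function $v_j=u_j-w_j$ satisfies the Neumann condition and
$$-\Delta v_j+\beta f(u_j)=t_j\beta+w_j .\tag{6.2}$$
Distinguishing the cases $|v_j|\ge2|w_j|$ and $|v_j|<2|w_j|$, we find
$$f(u_j)\,\mathrm{sign}(v_j)\ge c|v_j|^q-C(1+|w_j|^q).$$
As in [3], test (6.2) with $\min\{1,i(|v_j|-k)^+\}\,\mathrm{sign}(v_j)$ and let $i\to\infty$. This gives
$$\int_{\{|v_j|>k\}}|v_j|^q\le C\int_{\{|v_j|>k\}}(1+|w_j|^q),$$
with $C$ independent of $j$ and $k$. Fix $k$ with $k^q\ge2C$. Then $\int_{\{|v_j|>k\}}|v_j|^q\le2C\|w_j\|_{L^q}^q\to0$.

By (6.2) and Proposition 2.4, a subsequence of $\{v_j\}$ converges a.e. to some $v$. The last estimate shows that $|v|\le k$ and that $v_j\to v$ in $L^q(\Omega)$. Hence $u_j\to v$ in $L^q(\Omega)$ and $f(u_j)\to f(v)$ in $L^1(\Omega)$.

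Test (6.2) with $G_1h$, for $h\in L^\infty(\Omega)$, and pass to the limit. We get $v=G_1(v+\beta(t-f(v)))$, so $v$ solves $(P_{t\beta,\beta})$. For each bounded $\varphi\in H^1(\Omega)$, we have $R(u_j,\varphi)\to R(v,\varphi)$ in $L^1(\Omega)$. By (2.4), $v$ minimizes $J_{t\beta,\beta}$ among bounded functions. Comparison with constants now proves $(*)$.

Choose $\xi_0$ with $W''(\xi_0)<0$. This point does not minimize $W(\xi)-t\xi$ for any $t$. Choose $T>0$ so that all minimum points of $W(\xi)-t\xi$ are larger than $\xi_0$ for $t=T$, and smaller than $\xi_0$ for $t=-T$.

Take $\alpha_j^\pm\in Y$ with $G_1(\alpha_j^\pm\mp T\beta)\to0$ in $L^q(\Omega)$. Let $\alpha_{j,t}\in Y$, for $|t|\le T$, be the affine parametrization of the segment from $\alpha_j^-$ to $\alpha_j^+$. Then $G_1(\alpha_{j,t}-t\beta)\to0$ in $L^q(\Omega)$, uniformly in $t$.

Suppose that each $J_{\alpha_{j,t},\beta}$ has a unique global minimum. Its mean value is continuous in $t$. By $(*)$, for large $j$, this mean value is smaller than $\xi_0$ at $t=-T$ and larger than $\xi_0$ at $t=T$. So it equals $\xi_0$ at some $t_j$. Applying $(*)$ along a subsequence with $t_j\to t$, we find that $\xi_0$ minimizes $W(\xi)-t\xi$, a contradiction.

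Thus $J_{\alpha,\beta}$ has two global minima for some $\alpha\in Y$. Since $q$ is subcritical, this coercive functional is $C^1$ and its gradient is a compact perturbation of the identity. So it satisfies the Palais–Smale condition. By Corollary 1 of [10], a $C^1$ functional with that property and two local minima has a third critical point. △

REMARK 6.1. - If $n\ge3$ and $n/(n-2)\le q<(n+2)/(n-2)$, the exponent $s$ in (6.1) cannot be increased. Indeed, take the set $E$ constructed in Corollary 5.1 with $q_0=q$. Then $Y=L^\infty_E$ satisfies (6.1) with every larger exponent, while part $(ii)$ applies to it. This happens within the hypotheses of Theorem 4.1 of [12], with $g=1$: it suffices to take $W\in\mathcal W_q$ satisfying (2.7) and $f(1)>1>f(2)$.
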